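\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{listings}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\tow}{\operatorname{tow}}

\begin{document}

\title{Tower-of-exponentials bounds for the memoryless cross-entropy method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Szita and L\H{o}rincz proposed a memoryless cross-entropy method whose threshold step can be estimated online. We identify parameters for which this adaptive method finds the optimum of every unimodal function without plateaus with probability 1, whatever the constant smoothing factor. The time it needs is a tower of exponentials, of height $\Theta(n)$ on OneMax and $2^{(1+o(1))n}$ in the worst case.
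\end{abstract}

\maketitle

\section{Introduction}

Szita and L\H{o}rincz \cite{SL} gave two online variants of the cross-entropy method (CEM) \cite{Rub}. They showed that both generate the optimum with probability close to 1 if the smoothing factor is small. Their memoryless variant moves the elite threshold by multiples of a step $\Delta$. Their proof takes $\Delta$ to be constant, but they also propose estimating it from consecutive function values.

We determine how far their guarantee can be improved for this adaptive method. In an explicit range of parameters, the method converges to a local maximum with probability exactly 1, for every smoothing factor (Theorem~\ref{thm:conv}). The batch, sliding-window and constant-step methods do not have this property.

The improvement cannot come with an elementary time bound. On OneMax with $n$ bits, the optimum first appears after a tower of $\Theta(n)$ exponentials. On the worst unimodal function with range at most $2^n$, the \emph{height} of the tower is $2^{(1+o(1))n}$ (Theorems~\ref{thm:lower} and~\ref{thm:worst}). Both statements hold with probability tending to 1.

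\section{The algorithm}

\subsection{The optimization task}

We maximize a function $f$ on $\{0,1\}^n$. Two points are \emph{neighbors} if they differ in one coordinate. We call $f$ \emph{admissible with range $R$}, where $R$ is a positive integer, if its values lie in $[0,R]$, distinct values differ by at least 1, and neighbors have distinct values. The first two conditions are only a normalization.

A \emph{local maximum} is a point with no better neighbor, and $f$ is \emph{unimodal} if it has only one. An \emph{ascending path} is a sequence in which each point is a better neighbor of the previous one. The basic example is OneMax, $f(\bx)=|\bx|=\sum_i x_i$. Throughout, $f$ is admissible, $\bx^*$ is a global maximum, and $T\le\infty$ is the first time $t\ge0$ at which $\bx^*$ is drawn.

Write $\exp^{(j)}$ for the $j$-fold iterate of $\exp$. Let $\tow(j)=\exp^{(j)}(1)$, and let $\log^*u$ be the least $j\ge0$ with $\tow(j)\ge u$.

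\subsection{Memoryless CEM with an adaptive step}

Let $g_\bp$ be the product of Bernoulli distributions with parameter vector $\bp$. Figure~\ref{alg} shows the algorithm of \cite[Fig.~5]{SL} with its optional update of $\Delta$ switched on. The initial threshold is arbitrary in \cite{SL}. We draw it at random in order to avoid an exceptional set of measure zero.

\begin{figure}[h!]
\begin{lstlisting}
  % inputs: stepsize $a\in(0,1)$, selection ratio $\rho\in(0,1)$,
  %         forgetting parameter $\beta\in(0,1)$, gain $c>0$

  $\bp_0:=(1/2,\ldots,1/2)$,   $\Delta_0:=c$
  draw $\bx^{(-1)}$ from $g_{\bp_0}$,   $f_{-1}:=f(\bx^{(-1)})$
  draw $\gamma_0$ uniformly from $(f_{-1},f_{-1}+1)$
  for $t=0,1,2,\ldots$
      draw $\bx^{(t)}$ from $g_{\bp_t}$,   $f_t:=f(\bx^{(t)})$
      $e_t:=1$ if $f_t\ge\gamma_t$ (the sample is elite), otherwise $e_t:=0$
      $\bp_{t+1}:=\bp_t+a\,e_t\,(\bx^{(t)}-\bp_t)$
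      $\gamma_{t+1}:=\gamma_t+(e_t-\rho)\,\Delta_t$
      $\Delta_{t+1}:=(1-\beta)\,\Delta_t+\beta c\,|f_t-f_{t-1}|$
  end loop
\end{lstlisting}
\caption{The adaptive memoryless CEM.}\label{alg}
\end{figure}

In the notation of \cite{SL}, $a=\alpha/(\rho N)$. The gains suggested there are $3/(N+1)$ and $2\sqrt\pi\,(\Phi^{-1}(1-\rho+1/N)-\Phi^{-1}(1-\rho))$. We treat $c$ as a free parameter and put $b=1-a$. Unless stated otherwise, $a,\rho,\beta,c$ are fixed and implied constants may depend on them.

\subsection{The movement of the threshold}

The threshold rises only when it is at most $R$, and falls only when it is positive. Therefore
\begin{equation}\label{eq:bounds}
0<\Delta_t\le cR,\qquad -cR\le\gamma_t\le(1+c)R+1 .
\end{equation}
While the sampled value stays constant, $\Delta_t$ decays geometrically, and the threshold cannot leave the interval with endpoints
\[
L_t=\gamma_t-\rho\Delta_t/\beta,\qquad U_t=\gamma_t+(1-\rho)\Delta_t/\beta .
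\]
Substituting the update rules gives
\begin{align}
L_{t+1}&=L_t+e_t\Delta_t-\rho c\,|f_t-f_{t-1}|,\label{eq:L}\\
U_{t+1}&=U_t-(1-e_t)\Delta_t+(1-\rho)c\,|f_t-f_{t-1}|.\label{eq:U}
\end{align}
Call $t$ a \emph{change} if $f_t\ne f_{t-1}$. Put $v_t=(f_{t-1}-L_t)/(U_t-L_t)$. If $t$ is not a change, then
\begin{equation}\label{eq:v}
e_t=\mathbf 1\{v_t\ge\rho\},\qquad v_{t+1}=\frac{v_t-\beta e_t}{1-\beta}.
\end{equation}

\emph{Stage $k$} consists of the times preceded by exactly $k$ elite samples. Thus $\bp$ is constant in a stage, and the stage ends with an elite sample. Let $\mu_i=\min(p_i,1-p_i)$ and $\mu=\max_i\mu_i$. An update multiplies each $\mu_i$ by at least $b$, so $\mu_i\ge b^k/2$ in stage $k$.

\begin{lem}\label{lem:stage}
There is an integer $M=O(R)$, independent of $a$, such that every stage contains at most $M$ changes. Given the past at the start of a stage, its expected length is at most $M/\mu$. For any set $S$ determined by that past, the stage contains a sample from $S$ with probability at most $Mg_\bp(S)/\mu$.
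\end{lem}

\begin{proof}
By \eqref{eq:bounds}, $L_t$ stays in an interval of length $O(R)$. By \eqref{eq:L}, a non-elite step never increases $L_t$, and decreases it by at least $\rho c$ if the step is a change. This gives $M$.

Condition on all coordinates of the next sample except coordinate $i$. The two possible samples have different values, so a change has probability at least $\mu_i$. Hence $\mu$ times the expected length is at most $M$. The expected number of samples from $S$ is $g_\bp(S)$ times the expected length.
\end{proof}

In particular, there are infinitely many elite samples with probability~1.

\section{Convergence analysis}

\subsection{Earlier results}

Costa, Jones and Kroese \cite{CJK} proved that the batch CEM with constant smoothing converges to a 0/1 vector, and that its probability of generating the optimum tends to 1 with vanishing smoothing factor. Theorem~3.2 of \cite{SL} is the online counterpart. Wu and Kolonko \cite{WK} study absorption and reachability for a generalized batch method. Rastegar \cite{Ras} bounds the success probability of two related algorithms on monotone functions. In these works, success probability 1 requires stepsizes that tend to zero. We know of no analysis of the adaptive step.

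The adaptive method avoids premature convergence because it stops updating when the samples stop varying. The algorithm of Doerr and Krejca \cite{DK} withholds updates by design, using a significance test. For many standard search heuristics, Doerr \cite{Doe} proves exponential upper bounds on weakly monotone functions. Tower lower bounds are known for a different algorithm, the tree search method UCT \cite{CM,OM}, with height linear in the depth of the tree. Our worst-case function uses the long-path idea of Horn, Goldberg and Deb \cite{HGD}.

\subsection{Convergence to a local maximum}

\begin{thm}\label{thm:conv}
Let $2\rho c<1$, let $a\in(0,1)$ be arbitrary, and consider the condition
\begin{equation}\label{eq:safe}
\rho<\beta\le1-\rho\quad\text{and}\quad(1-\rho)c\ge1 .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:safe} holds, then for every admissible $f$, with probability 1, $\bp_t$ converges to a local maximum, and this point is drawn infinitely often.
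\item[(b)] If \eqref{eq:safe} fails and $n$ is large, then on OneMax, with positive probability, $\bp_t$ converges to a non-optimal point and $T=\infty$.
\end{enumerate}
\end{thm}

Call the parameters \emph{safe} if $2\rho c<1$ and \eqref{eq:safe} holds. For example, with $N=20$ and $\rho=0.1$, the second gain suggested in \cite{SL} is $c\approx1.29$, and every $\beta\in(0.1,0.9]$ is safe. For large $N$, both suggested gains fall under (b).

In the next three lemmas the parameters are safe. Then
\begin{equation}\label{eq:inv}
U_t>f_{t-1}\qquad\text{for all }t\ge0 .
\end{equation}
Indeed, this holds at $t=0$. An elite step preserves it by \eqref{eq:U}, since $(1-\rho)c\ge1$. After a non-elite step we have $U_{t+1}\ge U_t-\Delta_t\ge\gamma_t>f_t$, since $\beta\le1-\rho$.

\begin{lem}\label{lem:stall}
There is $\theta=\theta(\rho,\beta)<1$ with the following property. Fix $f_{-1}$, a record $(f_u,e_u)_{0\le u\le t}$ and an integer $s\ge1$. Unless $\gamma_0$ lies in a set of Lebesgue measure at most $(cR/\beta)\theta^{s-1}$, this record cannot be followed by $s$ elite samples before the next change.
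\end{lem}

\begin{proof}
For $r\in[0,1]$, let $\Lambda_j(r)$ be the measure of the set of $v\in[0,r)$ whose first $j$ iterates under \eqref{eq:v} are nonnegative. Points of $[\rho,\beta)$ have negative images, so
\[
\Lambda_{j+1}(r)=(1-\beta)\left[\Lambda_j\Bigl(\frac{\min(r,\rho)}{1-\beta}\Bigr)+\Lambda_j\Bigl(\frac{(r-\beta)_+}{1-\beta}\Bigr)\right].
\]
Both arguments lie in $[0,1]$. As $\beta>\rho$, we can choose $\nu\in(0,1)$ with $2^{1-\nu}(1-\beta+\rho)^\nu\le1$. Then
\[
\min(r,\rho)^\nu+(r-\beta)_+^\nu\le r^\nu .
\]
This is clear for $r\le\beta$. For $r>\beta$, concavity bounds the left side by $2^{1-\nu}(r-\beta+\rho)^\nu$, and $r-\beta+\rho\le r(1-\beta+\rho)$. Induction now gives $\Lambda_j(r)\le\theta^jr^\nu$ with $\theta=(1-\beta)^{1-\nu}$.

By \eqref{eq:inv}, $v_{t+1}<1$. Under \eqref{eq:v}, a negative $v$ stays negative and produces no elite sample. So $s$ further elite samples require $v_{t+1}$ to lie in a set of measure $\Lambda_{s-1}(1)\le\theta^{s-1}$. The record determines $\Delta_{t+1}$ and $L_{t+1}-\gamma_0$. Hence $v_{t+1}$ is an affine function of $\gamma_0$ with slope $-\beta/\Delta_{t+1}$, and \eqref{eq:bounds} finishes the proof.
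\end{proof}

Divide the sequence of elite samples into maximal \emph{runs} of identical points. The \emph{length} of a run at $\bz$ counts its elite copies of $\bz$. The run \emph{ends at} the first elite sample different from $\bz$, which starts the next run. A \emph{deviation} is any sample different from $\bz$ drawn during the run, including the one that ends it.

Let $\eps_i$ be the current probability that $x_i\ne z_i$. When the run has length $j$, we have $\eps_i\le b^j$, so
\begin{equation}\label{eq:pi}
g_\bp(\bz)\ge(1-b^j)^n\ge a^n .
\end{equation}
The \emph{weight} $w=\eps_i/\sum_l\eps_l$ of the neighbor obtained by flipping coordinate $i$ is constant during the run. Given the past and given that the next sample is a deviation, it equals this neighbor with probability at least $w\,g_\bp(\bz)$.

Put $\eta=1-2\rho c$, and let $\ell$ be the least positive integer such that $(1-\beta)^{\ell-1}cR/\beta<\eta$. If the $\ell$ samples before time $t$ all equal $\bz$, then $U_t-L_t=\Delta_t/\beta<\eta$. With \eqref{eq:inv}, this gives
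\begin{equation}\label{eq:calm}
L_t>\gamma_t-\eta\qquad\text{and}\qquad\gamma_t>f(\bz)-1 .
\end{equation}
Finally, define
\[
A=n(\ell+1)(M+2),\qquad\delta_j=\prod_{i\ge j}(1-b^i)^A,\qquad\delta=\delta_1 .
\]
Then $\delta_j\ge\delta\ge\exp(-O(A))$ and $\delta_j\ge1-Ab^j/a$.

\begin{lem}\label{lem:up}
Given the past at the moment when a run reaches length $j$, with probability at least $\delta_j$ the run is infinite or ends at a better neighbor.
\end{lem}

\begin{proof}
We subject the run, at $\bz$ say, to a sequence of tests and stop at the first failure. The first test requires the next $\ell$ samples to equal $\bz$. Each later deviation starts a test. It passes if the deviation is a neighbor of $\bz$ and is either elite or followed by $\ell$ copies of $\bz$.

By \eqref{eq:pi}, a test that starts when the run has length $i$ passes with conditional probability at least $(1-b^i)^{n(\ell+1)}$. A deviation that passes is a change, so by Lemma~\ref{lem:stage} at most $M+2$ tests start at length $i$. Hence all tests pass with probability at least $\delta_j$.

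In that case, a sample that ends the run is a neighbor preceded by $\ell$ copies of $\bz$. Its value exceeds $f(\bz)-1$ by \eqref{eq:calm}, so it is better than $\bz$.
\end{proof}

\begin{lem}\label{lem:exit}
Suppose that in a run at $\bz$, a better neighbor $\by$ has weight $w$. Given the past at any elite sample of the run, the expected number of remaining deviations is at most
\[
G(w)=(M+2)\,a^{-A}\,w^{-(M+2)} .
\]
With probability 1, the run is finite.
\end{lem}

\begin{proof}
Call a deviation \emph{good} if it equals $\by$ and is either elite or followed by $\ell$ copies of $\bz$. Each deviation is good with conditional probability at least $wa^{n(\ell+1)}$.

We claim that a run cannot contain $M+2$ consecutive good deviations. Suppose it does. Let $t$ be the time of one of them, neither the first nor the last, and let $t'$ be the time of the next. The sample at time $t$ is not elite, so $L_t>f(\by)-\eta$ by \eqref{eq:calm}. The only changes in $[t,t')$ are $t$ and $t+1$, both of size $f(\by)-f(\bz)\ge1$. By \eqref{eq:L}, for $t<u<t'$,
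\[
\gamma_u\ge L_u>f(\by)-\eta-2\rho c\,\bigl(f(\by)-f(\bz)\bigr)\ge f(\bz).
\]
So there is no elite sample in $[t,t')$. The last $M+1$ of the deviations are therefore changes in a single stage, contradicting Lemma~\ref{lem:stage}.

Group the deviations into blocks of $M+2$. Once a block has begun, with probability at least $w^{M+2}a^A$ all its deviations that actually occur are good. By the claim, the block is then never completed. This gives $G(w)$.

An infinite run would thus almost surely have finitely many changes but infinitely many elite samples. There are countably many records, so this has probability 0 by Lemma~\ref{lem:stall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(a) An ascending path has at most $R+1$ points. By Lemma~\ref{lem:up}, at every elite time the conditional probability that some run is infinite is at least $\delta^{R+1}$. By L\'evy's 0--1 law, there is almost surely an infinite run. Its point is the limit of $\bp_t$, and it is a local maximum by Lemma~\ref{lem:exit}.

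(b) Condition on $\bx^{(-1)}=\mathbf 0$ and fix $\gamma_0$. Suppose all samples from time 0 on equal $\bz$, and let $k(t)$ be the resulting number of updates before time $t$. This sequence has probability $\prod_t(1-b^{k(t)}/2)^n$, which is positive if $\liminf k(t)/t>0$. It suffices to obtain this for a non-optimal $\bz$ and a set of $\gamma_0$ of positive measure.

If $(1-\rho)c<1$, take $|\bz|=n-1$. For large $n$, \eqref{eq:U} gives
\[
\gamma_t\le U_t\le1+c/\beta+(1-\rho)c(n-1)\le n-1 ,
\]
so every sample is elite. In the remaining cases take $\bz=\mathbf 0$. Then \eqref{eq:v} applies at all times, and $v_0=\rho-\beta\gamma_0/c$ ranges over an interval with right endpoint $\rho$.
\begin{itemize}
\item If $\beta>1-\rho$, take $v_0>1-\beta$. Then $v_t>1$ for all $t\ge1$, and all these samples are elite.
\item If $\beta<\rho$, take $v_0>0$. After each elite step $v\ge\rho-\beta$, so the gaps between elite samples are bounded.
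\item If $\beta=\rho\le1/2$, take $v_0>0$ and put $r=1/(1-\beta)$ and $\omega_t=v_t/(r\beta)\in[0,1)$. Then $\omega_{t+1}=r\omega_t\bmod1$, and $e_t=1$ exactly when $\omega_t\ge1/r$. By R\'enyi's theorem \cite{Ren}, this map has an ergodic invariant probability measure equivalent to Lebesgue measure. So $k(t)/t$ has a positive limit for almost every such $v_0$.\qedhere
\end{itemize}
\end{proof}

The batch, sliding-window and constant-step methods all update at a positive rate along a constant sample sequence. By the same product argument, each of them misses the optimum of OneMax with positive probability.

\subsection{The lower bound}

The next theorem needs no condition on $\rho,\beta,c$. For a set $I$ of coordinates, let $T_I\le T$ be the first time at which a sample agrees with $\bx^*$ in all but at most one coordinate of $I$. Write $\ln_+u=\ln\max(u,1)$.

\begin{thm}\label{thm:lower}
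Let $f$ be admissible with range $R$.
\begin{enumerate}
\item[(a)] Let $|I|=s$ and $R\le s^{O(1)}$. With probability tending to 1 as $s\to\infty$,
\[
\log^*T_I\ge s/2-O(s^{11/12}).
\]
This also holds if $a$ depends on $s$, with $s^{-1/10}\le a\le1/2$.
\item[(b)] For every $n\ge6$ and every $a\in(0,1)$, however small,
\[
E\bigl(\ln_+^{(n-6)}T\bigr)=\infty .
\]
\end{enumerate}
\end{thm}

Here is the mechanism. Suppose that several coordinates take their correct value with a tiny probability $q$. When one of them is corrected, its probability jumps away from the boundary. Its fluctuations then trigger updates long before a second coordinate is tried, and each update multiplies $q$ by $b$. So each correction exponentiates the cost of the next.

By symmetry we take $\bx^*=(1,\ldots,1)$ in this subsection.

\begin{lem}\label{lem:frozen}
Suppose that at the start of a stage, $p_i\le q\le(a/4)^4$ for all $i$ in a set $V$ of size $s\ge4$. With conditional probability at least $1-5Ms^2\sqrt q/(ab)$, at least $\exp^{(s-4)}(q^{-1/4})$ further stages pass before a sample with at most one zero in $V$ is drawn.
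\end{lem}

\begin{proof}
Renumber the stages so that the present one is stage 0. Let $V_k$ be the set of coordinates of $V$ that are zero in the elite samples of stages $0,\ldots,k-1$. In stage $k$ they satisfy $p_i\le q_k:=qb^k$.

Since $\mu\ge\max_{i\in V_k}p_i$, Lemma~\ref{lem:stage} shows that stage $k$ contains a sample with at least two ones in $V_k$ with probability at most $Ms^2q_k$. Except with probability $Ms^2q/a$, this happens in no stage.

Call the elite sample of stage $k$ a \emph{correction} if it has a one in $V_k$. Let $k_r$ be the stage following the $r$th correction, with $k_r=\infty$ if there is none. Put $Y_r=q_{k_r}^{-1/4}$. In stage $k_r$ the corrected coordinate has $\mu_i\ge\min(a,b/2)\ge ab/2$. So $\mu\ge ab^{j+1}/2$ in stage $k_r+j$, and this stage ends with a correction with probability at most
\[
\frac{Ms\,q_{k_r}b^j}{ab^{j+1}/2}=\frac{2Ms\,q_{k_r}}{ab}.
\]
Sum this over $0\le j<\lceil Y_r^2\rceil\le2Y_r^2$ and over the at most $s$ corrections. Except with probability $4Ms^2\sqrt q/(ab)$, we get $k_{r+1}\ge k_r+Y_r^2$ for all $r$. Since $Y_r\ge q^{-1/4}\ge4/a$, it follows that
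\[
Y_{r+1}\ge b^{-Y_r^2/4}\ge\exp(aY_r^2/4)\ge\exp(Y_r).
\]

Outside the two exceptional events, each correction removes one coordinate from $V_k$, and a sample with at most one zero in $V$ requires $|V_k|\le2$. It therefore requires $k\ge k_{s-2}\ge Y_{s-3}\ge\exp^{(s-4)}(q^{-1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We show that about half of the coordinates drift close to 0 before selection can act on them. Let
\[
K=\lceil s^{1/4}\rceil,\qquad\lambda=s^{2/3},\qquad q=(1-a^2)^{K/2}.
\]
For large $s$, $q\le\exp(-s^{1/20}/2)$. Consider the chain without selection: $\xi_0=1/2$, and $\xi_{k+1}$ equals $b\xi_k+a$ with probability $\xi_k$ and $b\xi_k$ otherwise. Each step multiplies the expectation of $\xi(1-\xi)$ by $1-a^2$. Hence $E\min(\xi_K,1-\xi_K)\le q^2/2$. Markov's inequality and symmetry give $\Pr(\xi_K\le q)\ge1/2-q$.

Let $\psi_k(p)$ be the probability that this chain, started from $p$ at time $k$, has $\xi_K\le q$. For a sample $\bx$ in stage $k<K$ of the algorithm, consider the inequalities
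\[
\sum_{i\in I}\psi_{k+1}(bp_i+ax_i)\ge\sum_{i\in I}\psi_k(p_i)-\lambda,
\qquad
\sum_{i\in I}x_i\le\sum_{i\in I}p_i+\lambda .
\]
Under $g_\bp$, each left side is a sum of independent $[0,1]$-valued variables whose mean is the sum on the right. By Hoeffding's inequality and Lemma~\ref{lem:stage}, both inequalities hold for every sample of the first $K$ stages, except with probability
\[
4KMb^{-K}\exp(-2s^{1/3})=o(1).
\]

By the second inequality, all these samples have at most $s/2+K\lambda<s-1$ ones in $I$. Applying the first to the elite samples shows that, in stage $K$, at least $s(1/2-q)-K\lambda$ coordinates of $I$ have $p_i\le q$. Apply Lemma~\ref{lem:frozen} to these coordinates. Its error probability is $o(1)$, because $M$ and $1/(ab)$ are polynomially bounded in $s$.

(b) Fix $n$ and let $K\to\infty$. Suppose the samples alternate between $\mathbf 0$ and $(1,0,\ldots,0)$ during the first $K$ stages. Every step but the first is then a change, so this takes at most $KM+1$ steps. It has probability at least $(b^K/2)^{n(KM+1)}$.

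Afterwards $p_i\le b^K$ for all $i\ge2$. By Lemma~\ref{lem:frozen}, $T\ge\exp^{(n-5)}(b^{-K/4})$ with conditional probability at least $1/2$. The expectation is therefore at least
\[
\tfrac12\,(b^K/2)^{n(KM+1)}\exp(b^{-K/4}),
\]
which tends to infinity.
\end{proof}

\subsection{The height of the tower}

Below, ``with high probability'' means with probability tending to 1 as $n\to\infty$.

\begin{thm}\label{thm:worst}
Let the parameters be safe, and consider unimodal admissible functions with range $R\le2^n$.
\begin{enumerate}
\item[(a)] If every ascending path of $f$ has at most $h$ edges, then with high probability $\log^*T\le3h+\log^*n+O(1)$.
\item[(b)] For all large $n$ there is such a function for which, with high probability, $\log^*T\ge2^{n-\sqrt n-3}$.
\end{enumerate}
\end{thm}

Since $h<2^n$, the worst-case height is $2^{(1+o(1))n}$. For OneMax, part (a) and Theorem~\ref{thm:lower} give, with high probability,
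\[
(1/2-o(1))\,n\le\log^*T\le(3+o(1))\,n .
\]
We have not determined the constant.

From now on the parameters are safe, $R\le2^n$, and $n$ is large. Thus $M=O(2^n)$, $\ell=O(n)$ and $A=O(n^22^n)$. The first lemma shows that, after one long run, the algorithm follows an ascending path.

\begin{lem}\label{lem:step}
Let $K\ge3^n$ and $1\le D\le b^{-K/2}$ be integers. Suppose that a run at $\bz\ne\bx^*$ has just reached length $K$. With conditional probability at least $1-b^{K/4}$, both of the following hold.
\begin{enumerate}
\item[(i)] The run ends at a better neighbor $\by$.
\item[(ii)] After that, a run at $\by$ reaches length $D$. Until it does, all elite samples are $\by$ or $\bz$, and at most $b^{-K}$ further changes occur.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:up} and~\ref{lem:exit}, (i) fails with probability at most $Ab^K/a$. Suppose it holds, and let $i$ be the coordinate in which $\by$ and $\bz$ differ. Just after the update we have $\mu_i\ge ab$, and $\eps_l\le b^{K+1}$ for $l\ne i$.

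Consider the phase that lasts until a run at $\by$ reaches length $D$ or an elite sample outside $\{\by,\bz\}$ is drawn. During the phase, each update multiplies $\eps_l$ by $b$ for $l\ne i$, and $\mu_i$ by at least $b$. Hence
\[
\sum_{l\ne i}\eps_l\le\kappa\mu_i,\qquad\text{where }\kappa=nb^K/a\le1 .
\]
The runs of the phase alternate between $\by$ and $\bz$. By Lemma~\ref{lem:up}, a run at $\by$ ends at $\bz$ with probability at most $1-\delta$. So the expected number of runs of each kind is at most $1/\delta$.

A run at $\by$ contributes at most $D$ stages to the phase. By Lemma~\ref{lem:stage}, these contain at most $DM$ changes, and they contain a sample outside $\{\by,\bz\}$ with probability at most $DM\kappa$.

In a run at $\bz$, the weight of $\by$ is at least $1/2$. By Lemma~\ref{lem:exit}, the run is finite and has at most $G(1/2)$ deviations in expectation. Each deviation causes at most two changes, and lies outside $\{\by,\bz\}$ with conditional probability at most $\kappa$.

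Put $H=(M+2G(1/2))/\delta=\exp(O(n^22^n))$. The phase is almost surely finite. It ends outside $\{\by,\bz\}$ with probability at most $HD\kappa$, and its expected number of changes is at most $HD$. By Markov's inequality, the total failure probability is at most
\[
Ab^K/a+HD\kappa+HDb^K\le\exp(O(n^22^n))\,b^{K/2}\le b^{K/4}.\qedhere
\]
\end{proof}

The second lemma converts a bound on the number of changes into a bound on time.

\begin{lem}\label{lem:time}
With high probability the following holds at every elite time $t$. If $[0,t]$ contains $\chi$ changes, then it contains at most $\exp^{(2)}(2\chi+n)$ elite samples, and $t\le\exp^{(3)}(2\chi+2n)$.
\end{lem}

\begin{proof}
Call a time \emph{active} if it is elite or a change, and let $\tau_1<\tau_2<\cdots$ be the active times. Up to time $\tau_m$, each step is a change with conditional probability at least $b^m/2$. So $E\tau_m\le2mb^{-m}$. Put $B=\lceil4/b\rceil$. By Markov's inequality, with high probability $\tau_m<B^{m+n}$ for all $m$.

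Given $f_{-1}$, the record up to $\tau_m$ is determined by the triples $(\tau_j,f_{\tau_j},e_{\tau_j})$ for $j\le m$. The number of records with $\tau_m<B^{m+n}$ is therefore at most
\[
\bigl(2(R+1)B^{m+n}\bigr)^m=\exp\bigl(O((m+n)^2)\bigr).
\]
Apply Lemma~\ref{lem:stall} to each of them with $s=(m+n)^3$, and sum over $m$. With high probability, for every $m\ge1$, one of the $(m+n)^3$ active times following $\tau_m$ is a change.

Let $m_0=1$ and $m_{j+1}=m_j+(m_j+n)^3$. Then the first $m_j$ active times include at least $j$ changes, and $m_j+n\le(n+1)^{4^j}$. If $t=\tau_m$ and $[0,t]$ contains $\chi$ changes, then $m<m_{\chi+1}$. Hence $m+n\le\exp^{(2)}(2\chi+n)$. Together with $t<B^{m+n}$, this proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $\sigma_0$ be the first time at which a run reaches length $3^n$, and let $\bz_0$ be the point of this run. By Lemma~\ref{lem:up}, from any elite time, all later elite samples belong to at most $R+1$ runs with probability at least $\delta^{R+1}$. In that case some run has reached length $3^n$ within $(R+1)3^n$ further stages. So the expected number of stages up to $\sigma_0$ is at most $\exp(O(n^24^n))$, and with high probability this number is at most $\exp(5^n)$. Stage $k$ has expected length at most $2Mb^{-k}$. By Markov's inequality, with high probability,
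\begin{equation}\label{eq:sigma}
\sigma_0\le\exp^{(3)}(2n).
\end{equation}

(a) Apply Lemma~\ref{lem:step} repeatedly with $K=D=3^n$. There are fewer than $2^n$ applications, so with high probability all succeed. We obtain an ascending path $\bz_0,\ldots,\bz_r=\bx^*$ with $r\le h$, and times $\sigma_j$ at which a run at $\bz_j$ reaches length $3^n$. Let $[0,\sigma_j]$ contain $\chi_j$ changes and $k_j$ elite samples.

For $j<r$, a better neighbor of $\bz_j$ has weight $w\ge b^{k_j}/(2n)$, so $G(w)\le\exp(3^nk_j)$. By Lemma~\ref{lem:exit} and Markov's inequality, with high probability the rest of the run at $\bz_j$ contains at most $\exp(4^nk_j)$ changes, for all $j<r$. With Lemma~\ref{lem:time}, this gives
\[
\chi_{j+1}\le\chi_j+\exp\bigl(4^n\exp^{(2)}(2\chi_j+n)\bigr)+b^{-3^n}.
\]
So $Z_j=4(\chi_j+n)$ satisfies $Z_{j+1}\le\exp^{(3)}(Z_j)$. By \eqref{eq:sigma}, $\log^*Z_0\le\log^*n+O(1)$. By Lemma~\ref{lem:time}, $T\le\sigma_r\le\exp^{(3)}(Z_r)$, which proves (a).

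(b) Let $s=\lceil\sqrt n\rceil$ and $m=n-s$. Abbott and Katchalski \cite{AK} proved that for $m\ge8$ the cube $\{0,1\}^m$ contains an induced cycle of length at least $77\cdot2^{m-8}$. It therefore contains an induced path $\by_0=\mathbf 0,\by_1,\ldots,\by_J$ with $J\ge2^{m-2}$.

Write $\bx=(\bu,\by)\in\{0,1\}^s\times\{0,1\}^m$, and let $d$ be the number of zeros in $\bu$. Define
\[
f(\bu,\by)=
\begin{cases}
m-|\by|&\text{if }d=1,\ \by\ne\mathbf 0,\\
2n-d-|\by|&\text{if }d\ge2,\text{ or }d=1\text{ and }\by=\mathbf 0,\\
3n-|\by|&\text{if }d=0,\ \by\text{ is not on the path},\\
3n+j&\text{if }d=0,\ \by=\by_j,\ j<J,\\
2^n&\text{if }d=0,\ \by=\by_J .
\end{cases}
\]
The five cases occupy disjoint, increasing ranges, and neighbors within one case have different values. So $f$ is admissible. In the first three cases, removing a one from $\by$ is an improvement, and if $\by=\mathbf 0$, then decreasing $d$ is. In the fourth case one can advance along the path. So $f$ is unimodal.

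An ascending path from a point with $d\ge2$ can enter the layer $d=1$ only at $\by=\mathbf 0$. Its next point must have $d=0$ and $\by=\by_0$. As the path $(\by_j)$ is induced, it must then visit $\by_1,\ldots,\by_J$ in order. So it needs at least $J+2$ edges to reach $\bx^*$.

With high probability, $\bx^{(-1)}$ has $d\ge2$. Until a point with $d\le1$ is drawn, the algorithm then behaves exactly as on the admissible function $2n-d-|\by|$, whose range is $2n\le2s^2$. Apply Theorem~\ref{thm:lower}(a) to that function, with $I$ the coordinates of $\bu$. With high probability, no point with $d\le1$ is drawn before time $\tow(\lfloor s/3\rfloor)$. By \eqref{eq:sigma}, none is drawn up to time $\sigma_0$. In particular, $\bz_0$ has $d\ge2$.

Let $K_0=3^n$ and $K_{j+1}=\lfloor b^{-K_j/2}\rfloor$. For large $n$ we have $aK_{j+1}/4\ge\exp(aK_j/4)$, so $K_j\ge\max(3^n,\tow(j))$. Apply Lemma~\ref{lem:step} successively with $(K,D)=(K_j,K_{j+1})$. With high probability all applications succeed. They give an ascending path $\bz_0,\ldots,\bz_r=\bx^*$, so $r\ge J+2$. Moreover, a run at $\bz_{r-1}$ reaches length $K_{r-1}$ before $\bx^*$ is ever elite.

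Finally, all values other than $f(\bx^*)$ are at most $R'=3n+2^m$. As in \eqref{eq:bounds}, $\gamma_t\le(1+c)R'+1\le2^n$ for all $t\le T$. So $\bx^*$ is elite the first time it is drawn. Hence $T\ge K_{r-1}\ge\tow(J)$, and $J\ge2^{n-\sqrt n-3}$.
\end{proof}

\end{document}
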